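\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cost}{\mathbf{C}}
\newcommand{\Ldiv}{\mathbf{D}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\str}{\operatorname{str}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ebar}{\overline{e}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\title{A sharp threshold for Caffarelli-type estimates\\ in the Dirichlet transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pal and Wong approximated the Dirichlet transport on the unit simplex by a particle system, assuming two-sided bounds on the transport potential, and asked for conditions on the marginals that imply such bounds. For the quadratic cost the standard condition is Caffarelli's: if the densities $e^{-V}$ and $e^{-W}$ satisfy $\nabla^2V\le k^2A$ and $\nabla^2W\ge A>0$, the derivative of the optimal map has eigenvalues at most $k$. We determine the best bound under the same condition for the Dirichlet transport, in log-ratio coordinates. If there are at least three components, it equals $1$ for every $k\le1$ and is infinite for every $k>1$. In fact, for each $k>1$ we give two logistic normal laws, with covariances within a factor $k^2$, whose optimal map is not uniformly continuous in these coordinates. In dimension at least two there are similar Gaussian examples for the costs $|x-y|^\beta$, $1<\beta\neq2$. Moreover, in these dimensions the quadratic costs are the only strictly convex $C^1$ costs $h(y-x)$ of polynomial growth that admit a finite eigenvalue bound for some $k>1$. Finally, we show that the constant in Pal and Wong's theorem on the semiconvexity of entropy is optimal.
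\end{abstract}

\section{Introduction}\label{sec:intro}

Write $\Delta_n$, $n\ge2$, for the set of probability vectors in $\rr^n$ with positive entries. The \emph{Dirichlet transport} is the optimal transport on $\Delta_n$ for the cost
\begin{equation}\label{eqn:cost}
c(p,q)=\log\Big(\frac1n\sum_{i=1}^n\frac{q_i}{p_i}\Big)-\frac1n\sum_{i=1}^n\log\frac{q_i}{p_i}.
\end{equation}
Pal and Wong \cite{PW14,PW16,PW20} developed its theory in close parallel with that of the quadratic cost. Optimal maps are generated by exponentially concave functions, and the $L$-divergence $\Ldiv[\cdot:\cdot]$ of such a function takes the place of the Bregman divergence of a Brenier potential.

The paper \cite{PW20} has two main results. The first recovers the optimal coupling of $P_0$ and $P_1$ from a system of $N$ particles with Dirichlet noise. It assumes that the potential of the dual transport is $C^2$ and satisfies
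\begin{equation}\label{eqn:PW}
\alpha\|q'-q\|^2\le\Ldiv[q':q]\le\alpha'\|q'-q\|^2,
\end{equation}
and it uses $\alpha$ to set the inverse noise level $\lambda_N=4N^{2/n}/\alpha$. This is an assumption on the unknown solution. In a footnote to \cite[Section 3.3]{PW20}, prompted by a referee, the authors ask for sufficient conditions on $P_0$ and $P_1$ themselves. The second result says that, for regular potentials, entropy plus $n$ times the transport cost is convex along their displacement interpolation. We study the limits of both results, and mostly of the first.

For the quadratic cost, bounds like \eqref{eqn:PW} are supplied by Caffarelli's contraction theorem \cite{C00,K11}. Suppose that the densities $e^{-V}$ of $P_0$ and $e^{-W}$ of $P_1$ satisfy
\begin{equation}\label{eqn:intro.H}
\nabla^2V\le k^2A,\qquad\nabla^2W\ge A
\end{equation}
for a positive definite matrix $A$. Then the derivative of the optimal map has eigenvalues at most $k$; for general $A$ see \cite{V07,CP23,GS25}. The bound is continuous in $k$, and recent work \cite{AF26,G26,GS25} obtains global estimates under many other hypotheses, still for the quadratic cost. It is reasonable to hope for the same behavior here. In log-ratio coordinates \eqref{eqn:cost} is a smooth convex function of the displacement. Its Ma--Trudinger--Wang tensor \cite{MTW05} is zero \cite{KZ20,WY22}, so Loeper's construction of discontinuous optimal maps \cite{L09} does not apply.

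The truth is quite different. Let $\Lambda_n(k)$ be the best bound on the eigenvalues for the Dirichlet transport under \eqref{eqn:intro.H}, with everything written in log-ratio coordinates. In Theorem \ref{thm:threshold} we show that $\Lambda_2(k)=k$, whereas for $n\ge3$,
\[
\Lambda_n(k)=\begin{cases}1,&0<k\le1,\\+\infty,&k>1.\end{cases}
\]
Both lower bounds come from logistic normal laws, that is, laws which are Gaussian in these coordinates. For $k>1$ one pair suffices. Let $P_0$ be the standard Gaussian, and obtain $P_1$ by dilating a certain hyperplane by the factor $k$. The Brenier map is linear, and its derivative is close to the identity when $k$ is close to $1$. The Dirichlet transport map is not even uniformly continuous. After a shift of the mean, the same example works for the cost $|x-y|^\beta$ on $\rr^d$, for all $d\ge2$ and $1<\beta\ne2$ (Corollary \ref{cor:power}).

In Section \ref{sec:quadratic} we show that this failure is the rule. Consider strictly convex $C^1$ costs $h(y-x)$ of polynomial growth in dimension at least two. Theorem \ref{thm:quadratic} states that a finite eigenvalue bound for some $k>1$, even for Gaussian marginals only, forces $h$ to be quadratic. The blow-up occurs inside a fixed ball. For the question of Pal and Wong this has the following meaning when $n\ge3$ (Corollary \ref{cor:PW}). Even on a compact subset of the simplex, no lower bound on $\alpha$ follows from knowing that the Hessians of $V$ and $W$ are constant and agree within a factor $1+\varepsilon$. Finally, in Section \ref{sec:entropy} we prove that the multiple $n$ in their second result cannot be lowered.

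Our contribution is the lower bounds, but they are deduced from the upper bound at $k=1$. There the Kantorovich potential is a convex function. We obtain this by adapting the entropic proof of Caffarelli's theorem due to Fathi, Gozlan and Prod'homme \cite{FGP20}, which builds on the link between contractions and convex potentials studied by Gozlan and Juillet \cite{GJ20}. The gradient of a convex $C^1$ function has an essentially convex range. In our examples a map with bounded Jacobian would have to keep this gradient near a curved hypersurface, and the two requirements conflict. Convexity of the range is also what drives Caffarelli's example of a discontinuous map onto a nonconvex domain \cite{C92}. Here both marginals are Gaussian, and the nonconvex set is produced by the cost. A different failure of contraction, for the squared geodesic distance on the half-sphere, was found in \cite{FFGZ24}.

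\section{The transport problem in log-ratio coordinates}\label{sec:prelim}

This section fixes the notation and collects the tools for the examples. The proof of Proposition \ref{prop:prox} is postponed to the Appendix.

\subsection{Convex costs}

The log-ratio coordinates of $p\in\Delta_n$ are $x_i=\log p_i-\frac1n\sum_j\log p_j$. They identify $\Delta_n$ with the Euclidean space $E=\{x\in\rr^n:\sum_ix_i=0\}$ of dimension $d=n-1$. The reference measure $\mu_0$ of \cite{PW20} becomes a multiple of the Lebesgue measure, and the class $\mathcal L$ of \cite{PW20} becomes the class of laws with finite first moment. If $x,y$ are the coordinates of $p,q$, then
\begin{equation}\label{eqn:h}
c(p,q)=h(y-x),\qquad h(z)=\log\Big(\frac1n\sum_{i=1}^ne^{z_i}\Big).
\end{equation}
Let $\ebar=(1/n,\dots,1/n)$, and let $\pi=\pi(z)\in\Delta_n$ be the \emph{portfolio vector}, given by $\pi_i\propto e^{z_i}$. Then
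\begin{equation}\label{eqn:derivatives}
\nabla h(z)=\pi-\ebar,\qquad\nabla^2h(z)=F_\pi:=\operatorname{diag}(\pi)-\pi\pi^\top.
\end{equation}
As an operator on $E$ we have $0<F_\pi\le I$ and $\det F_\pi=n\pi_1\cdots\pi_n$. Also, $h(z)\ge\max_iz_i-\log n$, so $h$ grows at least linearly on $E$.

Most of our arguments apply to a larger class of costs, on any Euclidean space $E$ of dimension $d$.

\begin{defn}[Admissible cost]
A function $h:E\to\rr$ is admissible if it is $C^1$, strictly convex, and $|h(z)|\le C(1+|z|^\beta)$ for some $C$ and some $\beta\ge1$. We consider the cost $h(y-x)$ and marginals with finite moments of order $\beta$. For \eqref{eqn:h} we take $\beta=1$.
\end{defn}

For admissible $h$ the map $\nabla h$ is a homeomorphism of $E$ onto an open \emph{convex} set $\Omega$ \cite[Theorem 26.5]{R70}. Translating $P_1$ by $m$ has the same effect as replacing $h$ by $h(m+\cdot)$. Exchanging the marginals replaces $h(z)$ by $h(-z)$. The next fact is classical (cf.\ \cite{GM96}).

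\begin{lemma}[Dilations]\label{lem:dilation}
Let $h$ be admissible, $k>0$ and $m\in E$. If $P_1$ is the image of $P_0$ under $x\mapsto m+kx$, then this map induces the only optimal coupling.
\end{lemma}

\begin{proof}
We may assume that $m=0$ and $k\ge1$. For $k=1$ use Jensen's inequality. For $k>1$ integrate the inequality
\[
h\Big(\frac{k-1}{k}\,y\Big)\le\frac{k-1}{k}\,h(y-x)+\frac1k\,h\big((k-1)x\big),
\]
in which equality holds only when $y=kx$.
\end{proof}

\subsection{Stretch and the $L$-divergence}

We write $\rho_0=e^{-V}$ and $\rho_1=e^{-W}$ for the Lebesgue densities of $P_0$ and $P_1$.

\begin{defn}[Caffarelli's condition]
Let $k>0$. The pair $(P_0,P_1)$ satisfies $(H_k)$ if $V$ is finite and there is a positive definite quadratic form $Q$ such that $k^2Q-V$ and $W-Q$ are convex. The value $+\infty$ is allowed for $W$.
\end{defn}

Nondegenerate Gaussians with covariances $\Sigma_0,\Sigma_1$ satisfy $(H_k)$ exactly when $\Sigma_1\le k^2\Sigma_0$.

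\begin{defn}[Stretch]
Suppose that $\rho_0>0$ and that the optimal coupling is unique. If it is induced by a locally Lipschitz map $T$, we let $\str(P_0,P_1)$ be the essential supremum of the spectral radius of $DT$. Otherwise we put $\str(P_0,P_1)=+\infty$.
\end{defn}

For the Dirichlet transport uniqueness holds by \cite[Theorem 1]{PW20}. The stretch is at most the Lipschitz constant of $T$ in any norm. We bound it from below by comparing masses.

\begin{lemma}\label{lem:mass}
Let $\rho_0,\rho_1$ be positive and continuous, and let $\Gamma$ be the support of the unique optimal coupling. Then
\[
\str(P_0,P_1)^d\ge\rho_0(x)/\rho_1(y)\quad\text{for all }(x,y)\in\Gamma.
\]
\end{lemma}

\begin{proof}
Suppose that the stretch $K$ is finite. Then $\Gamma$ is the graph of the continuous map $T$. For a closed ball $B$ centered at $x$ we have $P_0(B)\le P_1(T(B))$, and $|T(B)|\le K^d|B|$ by the area formula. Let the radius tend to zero.
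\end{proof}

Let us relate the stretch to \eqref{eqn:PW}. Write a differentiable exponentially concave function as
\begin{equation}\label{eqn:phi}
\varphi(q)=\frac1n\sum_{i=1}^n\log q_i+g(y),
\end{equation}
where $y$ is the coordinate vector of $q$. Its portfolio at $q$ is $\pi=\ebar+\nabla g(y)$, and its $L$-divergence \cite[Section 2.3]{PW20} is
\begin{equation}\label{eqn:L}
\Ldiv[q':q]=\log\Big(\sum_{i=1}^n\pi_ie^{y_i'-y_i}\Big)-g(y')+g(y).
\end{equation}
The function in \eqref{eqn:PW} is determined, up to a constant, by $\nabla g(y)=\nabla h(y-S(y))$, where $S=T^{-1}$ carries $P_1$ back to $P_0$. Where $g$ is twice differentiable, the Hessian of \eqref{eqn:L} in $y'$ at $y'=y$ is $F_\pi-\nabla^2g=F_\pi DS$. Thus the eigenvalues of $DT$ compare the quadratic form $F_\pi$ of the cost with that of the $L$-divergence. A large eigenvalue means that the $L$-divergence is nearly degenerate.

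\subsection{Convex potentials}

\begin{prop}\label{prop:prox}
Let $h$ be admissible and let $(P_0,P_1)$ satisfy $(H_1)$. Then the optimal coupling is unique, and its support is the graph of a continuous map $T:E\to E$. There are a convex function $f\in C^1(E)$ and a closed proper convex function $G$ such that, for all $x\in E$,
\begin{equation}\label{eqn:prox}
f(x)=\min_y\{G(y)+h(y-x)\},\qquad\nabla f(x)=-\nabla h(T(x)-x)\in\partial G(T(x)).
\end{equation}
The minimum is attained only at $y=T(x)$.
\end{prop}

We use this in both directions. First we apply it to contracting pairs.

\begin{cor}\label{cor:upper}
Let $h$ be admissible and $C^2$, with $\nabla^2h$ bounded and positive definite. Under $(H_1)$ the function $f$ is $C^{1,1}$ and $K:=\str(P_0,P_1)\le1$. Moreover,
\begin{equation}\label{eqn:hess.lower}
\nabla^2f(x)\ge(1-K)\,\nabla^2h(T(x)-x)\quad\text{for a.e. }x.
\end{equation}
If in addition $h$ is quadratic or $d=1$, then $(H_k)$ implies $\str(P_0,P_1)\le k$ for every $k>0$.
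\end{cor}

\begin{proof}
Put $z=T(x)-x$. By \eqref{eqn:prox},
\[
0\le f(x+w)+f(x-w)-2f(x)\le h(z+w)+h(z-w)-2h(z).
\]
Hence $f\in C^{1,1}$ and $0\le\nabla^2f\le\nabla^2h(z)$ almost everywhere. The map $T(x)=x+(\nabla h)^{-1}(-\nabla f(x))$ is locally Lipschitz, and
\[
\nabla^2h(z)\,DT=\nabla^2h(z)-\nabla^2f.
\]
So $DT$ is self-adjoint for the inner product $\nabla^2h(z)$, with eigenvalues in $[0,1]$. This gives $K\le1$ and \eqref{eqn:hess.lower}.

For the last claim, let $P_1'$ be the image of $P_1$ under $y\mapsto y/k$. Then $(P_0,P_1')$ satisfies $(H_1)$. If $T'$ is its optimal map, then $kT'$ is the optimal map for $(P_0,P_1)$. Indeed, for quadratic $h$ only the bilinear term of the cost matters, and for $d=1$ the nondecreasing map is optimal.
\end{proof}

Next we apply it to the inverse of an expanding Gaussian pair.

\begin{cor}\label{cor:expanding}
Let $h$ be admissible and let $P_0,P_1$ be Gaussian with covariances $0<\Sigma_0\le\Sigma_1$. The optimal coupling is unique, and its support is $\Gamma=\{(S(y),y):y\in E\}$ for a continuous map $S$. Furthermore:
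\begin{itemize}
\item[(i)] there is a convex $g\in C^1(E)$ with $\nabla g(y)=\nabla h(y-S(y))$;
\item[(ii)] $(\nabla g(y)-\nabla g(y'))\cdot(S(y)-S(y'))\ge0$ for all $y,y'$;
\item[(iii)] for almost every $x$ there is exactly one $y=T(x)$ with $(x,y)\in\Gamma$.
\end{itemize}
\end{cor}

\begin{proof}
Apply Proposition \ref{prop:prox} to $(P_1,P_0)$ and $z\mapsto h(-z)$. This gives $S$, statement (i), and a convex $G$ with $\nabla g(y)\in\partial G(S(y))$, from which (ii) follows. The convex set $\{G<\infty\}$ has full $P_0$-measure, so $G$ is finite and almost everywhere differentiable. As $\nabla h$ is injective, (iii) follows.
\end{proof}

\section{The threshold}\label{sec:threshold}

\subsection{Statement of main result}

Given a unit vector $u\in E$, write $x_u=x\cdot u$ and $\partial_u=u\cdot\nabla$. Let $\Pi$ be the orthogonal projection onto $u^\perp$, and put
\[
\Sigma_{\sigma,k}=\sigma^2uu^\top+k^2\Pi.
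\]
For the Dirichlet transport we take, throughout this section,
\begin{equation}\label{eqn:u}
u=\frac{(1,\dots,1,-(n-1))}{\sqrt{n(n-1)}}.
\end{equation}

\begin{thm}\label{thm:threshold}
For the Dirichlet transport on $\Delta_n$, let $\Lambda_n(k)$ be the supremum of $\str(P_0,P_1)$ over pairs in $\mathcal L$ that satisfy $(H_k)$. Then $\Lambda_2(k)=k$. For $n\ge3$ the following hold.
\begin{itemize}
\item[(i)] If $k>1$, then $\Lambda_n(k)=+\infty$. More precisely, the pair
\begin{equation}\label{eqn:pair}
P_0=N(0,I),\qquad P_1=N(0,\Sigma_{1,k})
\end{equation}
has infinite stretch, and its optimal map has no uniformly continuous version $E\to E$.
\item[(ii)] If $0<k\le1$, then $\Lambda_n(k)=1$. The supremum over Gaussian pairs is also $1$.
\end{itemize}
\end{thm}

The case $n=2$ and the upper bound in (ii) follow from Corollary \ref{cor:upper} and Lemma \ref{lem:dilation}. It remains to prove the two lower bounds.

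\subsection{Above the threshold}

We isolate the two properties of the cost that are used.

\begin{prop}\label{prop:axis}
Let $d\ge2$, let $h$ be admissible, and let $u$ be a unit vector. Suppose that
\begin{itemize}
\item[(a)] $h$ is invariant under a group of orthogonal maps whose common fixed vectors form the line $\rr u$;
\item[(b)] $\partial_uh(z)>\partial_uh(0)$ whenever $z_u\ge0$ and $z\ne0$.
\end{itemize}
Then for every $k>1$ the pair \eqref{eqn:pair} has infinite stretch, and its optimal map has no uniformly continuous version.
\end{prop}

\begin{proof}
Let $S$ and $g$ be given by Corollary \ref{cor:expanding}. The two marginals have the same law in the direction $u$. We show that distant points of the axis are nevertheless pushed outwards by a fixed amount.

\medskip
\noindent\emph{Step 1.} Let $(X,Y)$ be optimally coupled and put $Z=Y-X$. Then $\EE Z_u=0$, and $Z\ne0$ with positive probability because $P_0\ne P_1$. So it is impossible that $Z_u<0$ almost surely on $\{Z\ne0\}$. By (b) and Corollary \ref{cor:expanding}(i), there is a point $y^*$ with $\partial_ug(y^*)>\partial_uh(0)$. By convexity, $g(tu)\ge g(y^*)+\nabla g(y^*)\cdot(tu-y^*)$. Therefore
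\begin{equation}\label{eqn:slope}
\lim_{t\to\infty}\partial_ug(tu)=\lim_{t\to\infty}\frac{g(tu)}{t}\ge\partial_ug(y^*)>\partial_uh(0).
\end{equation}

\medskip
\noindent\emph{Step 2.} The group in (a) preserves the cost and both marginals. By uniqueness it preserves $\Gamma$, and hence commutes with $S$. Thus $S(tu)=s(t)u$ for a real function $s$, and
\begin{equation}\label{eqn:axis}
\partial_ug(tu)=\partial_uh\big((t-s(t))u\big).
\end{equation}
The function $a\mapsto\partial_uh(au)$ is continuous and strictly increasing. By \eqref{eqn:slope} there is $\delta>0$ such that $t-s(t)\ge\delta$ for all large $t$.

The function $s$ is nondecreasing. To see this, let $t>t'$, so that $\partial_ug(tu)\ge\partial_ug(t'u)$. If this inequality is strict, Corollary \ref{cor:expanding}(ii) gives $s(t)\ge s(t')$. If it is an equality, \eqref{eqn:axis} gives $s(t)-s(t')=t-t'$. In particular $s(t)\ge s(0)$ for $t\ge0$, and so
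\begin{equation}\label{eqn:gap}
|s(t)|\le t-\delta\quad\text{for all large }t.
\end{equation}

\medskip
\noindent\emph{Step 3.} By \eqref{eqn:gap},
\[
\frac{\rho_0(s(t)u)}{\rho_1(tu)}=k^{d-1}e^{(t^2-s(t)^2)/2}\ge e^{\delta t-\delta^2/2}\longrightarrow\infty.
\]
By Lemma \ref{lem:mass} the stretch is infinite.

Suppose that a version $T$ of the optimal map is uniformly continuous. Its graph is $\Gamma$, so $T(s(t)u)=tu$. Choose $0<r\le\delta/3$ such that $T$ maps every ball $B(x,r)$ into $B(T(x),\delta/3)$. For large $t$ and a constant $c_r>0$ we get
\[
c_re^{-(t-2\delta/3)^2/2}\le P_0\big(B(s(t)u,r)\big)\le P_1\{y:y_u\ge t-\delta/3\}\le e^{-(t-\delta/3)^2/2}.
\]
This fails as $t\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}(i)]
The pair \eqref{eqn:pair} satisfies $(H_k)$. Condition (a) holds for the permutations of the first $n-1$ coordinates. To check (b), put $\gamma=\sqrt{n/(n-1)}$. By \eqref{eqn:derivatives} and \eqref{eqn:u},
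\[
\partial_uh(z)=\gamma\Big(\frac1n-\pi_n(z)\Big).
\]
The numbers $z_i-z_n$, $i<n$, have mean $\gamma z_u$. By Jensen's inequality,
\[
\frac1{\pi_n(z)}=1+\sum_{i<n}e^{z_i-z_n}\ge1+(n-1)e^{\gamma z_u},
\]
with equality only if $z\in\rr u$. Hence $\pi_n(z)<1/n$ when $z_u\ge0$ and $z\ne0$, which is (b).
\end{proof}

\begin{cor}\label{cor:power}
Let $d\ge2$, $k>1$ and $\beta\in(1,\infty)\setminus\{2\}$, and let $u\in\rr^d$ be a unit vector. For the cost $|x-y|^\beta$, the optimal map from $N(0,I)$ to $N(u,\Sigma_{1,k})$ has no uniformly continuous version.
\end{cor}

\begin{proof}
By reflection the mean of the target may be taken to be $u$ or $-u$. So it suffices to check (a) and (b) for one of the functions $h(z)=|z\pm u|^\beta$. Both are invariant under $2uu^\top-I$, which gives (a). Let $z_u\ge0$ and $z\ne0$. For $\beta>2$ take the plus sign. Then
\[
\partial_uh(z)=\beta(1+z_u)|z+u|^{\beta-2}>\beta=\partial_uh(0).
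\]
For $\beta<2$ take the minus sign, so that $\partial_uh(0)=-\beta$. If $z_u\ge1$, then $\partial_uh(z)\ge0$. If $z_u<1$, then
\[
-\partial_uh(z)=\beta(1-z_u)|z-u|^{\beta-2}\le\beta(1-z_u)^{\beta-1}\le\beta,
\]
and one of the two inequalities is strict.
\end{proof}

\subsection{Below the threshold}

We now flatten the target onto $u^\perp$ and move the source far away. The optimal maps then converge to a projection, which has the eigenvalue $1$.

\begin{proof}[Proof of Theorem \ref{thm:threshold}(ii)]
Let $B$ be the open unit ball of $E$. For $l\ge1$ put
\[
P_0^l=N(lu,I),\qquad P_1^l=N(0,\Sigma_{\sigma_l,k}),
\]
where $0<\sigma_l\le k$ and $\sigma_l^2\le2^{-l}\inf_B\rho_0^l$. These pairs satisfy $(H_k)$, and hence $(H_1)$. Let $T_l,f_l,G_l$ be given by Proposition \ref{prop:prox}. We show that $\str(P_0^l,P_1^l)\to1$.

\medskip
\noindent\emph{Step 1.} We claim that $T_l(x)\to\Pi x$ for almost every $x\in B$. By the choice of $\sigma_l$ we have $\int_B(T_l(x)\cdot u)^2dx\le2^{-l}$. Hence $T_l(x)\cdot u\to0$ for almost every $x\in B$. Fix such an $x$, and put $b=\Pi x$ and $y_l=T_l(x)$.

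The $P_1^l$-measure of any neighborhood of $b$ is bounded away from zero as $l\to\infty$, while $P_0^l\{x':|x'-lu|>\sqrt l\}\to0$. So there are points $x_l'$ such that $|x_l'-lu|\le\sqrt l$ and $y_l':=T_l(x_l')\to b$. Put $\xi_l=\nabla h(y_l'-x_l')$. Since $y_l'-x_l'=-lu+O(\sqrt l)$, the corresponding portfolio vectors tend to $(0,\dots,0,1)$. By \eqref{eqn:derivatives} and \eqref{eqn:u}, $\xi_l$ converges to a multiple of $u$.

The convexity of $h$ and the monotonicity of $\partial G_l$ in \eqref{eqn:prox} give
\[
h(y_l-x)-h(y_l'-x)\le\nabla h(y_l-x)\cdot(y_l-y_l')\le\xi_l\cdot(y_l-y_l')=o(1)\,(1+|y_l|).
\]
In the last step we used $\Pi\xi_l\to0$ and $(y_l-y_l')\cdot u\to0$. As $h$ grows at least linearly, $(y_l)$ is bounded. Every limit point $y$ lies in $u^\perp$ and satisfies $h(y-x)\le h(b-x)$. By symmetry,
\begin{equation}\label{eqn:symmetry}
\Pi\nabla h(au)=0,\qquad a\in\rr.
\end{equation}
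Hence $b$ is the only minimizer of the strictly convex function $h(\cdot-x)$ on $u^\perp$. So $y=b$, and the claim is proved.

\medskip
\noindent\emph{Step 2.} Suppose that the stretch is at most $K<1$ along a subsequence. Since $n\ge3$, there is a unit vector $v\in u^\perp$. Let $\chi\ge0$ be a nonzero smooth function with compact support in $B$. By \eqref{eqn:prox}, integration by parts and \eqref{eqn:hess.lower},
\[
\int\partial_v\chi(x)\,\partial_vh(T_l(x)-x)\,dx=\int\chi\,\partial_v^2f_l\,dx\ge(1-K)\int\chi(x)\,\partial_v^2h(T_l(x)-x)\,dx.
\]
The first two derivatives of $h$ are bounded, and $T_l(x)-x\to-x_uu$ almost everywhere in $B$. By \eqref{eqn:symmetry} the left side tends to zero. The right side has a positive limit, which is a contradiction.
\end{proof}

\section{A characterization of quadratic costs}\label{sec:quadratic}

Proposition \ref{prop:axis} uses a symmetry of the cost, and it detects the blow-up only at infinity. Both restrictions disappear if we use a family of Gaussian pairs.

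\subsection{Blow-up in a fixed ball}

\begin{thm}\label{thm:quadratic}
Let $d\ge2$ and $k>1$, and let $h$ be admissible and not a quadratic polynomial. There are a unit vector $u$, a point $m\in E$ and constants $\varrho,c>0$ with the following property. For all small $\sigma>0$, the support of the optimal coupling of
\begin{equation}\label{eqn:family}
P_0^\sigma=N(0,\Sigma_{\sigma,1}),\qquad P_1^\sigma=N(m,\Sigma_{\sigma,k})
\end{equation}
contains a point $(x,y)$ such that
\begin{equation}\label{eqn:ratio}
|x|,|y|\le\varrho\qquad\text{and}\qquad\rho_0^\sigma(x)\ge e^{c/\sigma^2}\rho_1^\sigma(y).
\end{equation}
\end{thm}

Together with Lemmas \ref{lem:dilation} and \ref{lem:mass} and Corollary \ref{cor:upper}, this gives a dichotomy.

\begin{cor}
Let $d\ge2$ and $k>1$, and let $h$ be admissible. The supremum of the stretch over Gaussian pairs with $0<\Sigma_0\le\Sigma_1\le k^2\Sigma_0$ equals $k$ if $h$ is a quadratic polynomial, and $+\infty$ otherwise.
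\end{cor}

The vectors $u$ and $m$ come from the next lemma. It relies on the local form of the fundamental theorem of projective geometry (see \cite{S95}). This says that, for $d\ge2$, a continuous injective map from a connected open subset of $\rr^d$ to $\rr^d$ which preserves collinearity is the restriction of a projective transformation.

\begin{lemma}\label{lem:curved}
Under the assumptions of Theorem \ref{thm:quadratic}, there is an affine hyperplane $m+u^\perp$ whose image under $\nabla h$ is not contained in an affine hyperplane.
\end{lemma}

\begin{proof}
Suppose that every affine hyperplane $J$ is mapped into an affine hyperplane $J'$. The set $\nabla h(J)$ is closed in $\Omega$, and it is open in $J'$ by invariance of domain. So it equals the convex set $J'\cap\Omega$. A line is an intersection of hyperplanes, and $\nabla h$ is injective. Hence the image of a line is convex. Being homeomorphic to $\rr$, it lies in a line. Therefore $\nabla h$ is projective. A projective transformation which is finite on all of $E$ is affine, so $h$ is quadratic.
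\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:quadratic}]
Take $u$ and $m$ from Lemma \ref{lem:curved}. Replacing $h$ by $h(m+\cdot)$, we may assume that $m=0$. Let $R_\sigma$ be the optimal coupling, and let $S_\sigma,g_\sigma$ be given by Corollary \ref{cor:expanding}.

\medskip
\noindent\emph{Step 1.} We first identify the limit of $R_\sigma$ as $\sigma\to0$. Let $X\sim N(0,\Pi)$ and let $\zeta$ be an independent standard normal variable. The coupling $(X+\sigma\zeta u,\,kX+\sigma\zeta u)$ shows that the cost of $R_\sigma$ is at most $\EE h((k-1)X)$. The moments of the marginals are bounded, so every weak limit point of $R_\sigma$ obeys the same bound. By Lemma \ref{lem:dilation}, $R_\sigma$ converges to the law of $(X,kX)$.

Each point in the support of the limit is a limit of points of $\supp R_\sigma$. So for every $b\in u^\perp$ there are points $y_\sigma(b)$ with
\begin{equation}\label{eqn:approx}
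y_\sigma(b)\to kb,\qquad S_\sigma(y_\sigma(b))\to b,\qquad\nabla g_\sigma(y_\sigma(b))\to\xi(b):=\nabla h((k-1)b).
\end{equation}

\medskip
\noindent\emph{Step 2.} Next we choose a value of the gradient off the hypersurface $M=\nabla h(u^\perp)$. By Lemma \ref{lem:curved} there are $b_0,\dots,b_d\in u^\perp$ such that the points $\xi(b_i)\in M$ are affinely independent. Their convex hull lies in $\Omega$. Since $\nabla h$ is a homeomorphism, $M$ has empty interior. So the interior of this hull contains a point $\xi=\nabla h(z)$ with $z_u\ne0$. Changing the sign of $u$ if necessary, write $z_u=2\delta>0$.

The restriction of $h$ to $u^\perp$ is admissible, so the range $\Pi M$ of its gradient is convex. Hence $\Pi\xi=\Pi\xi(b_*)$ for some $b_*\in u^\perp$. This means that
\begin{equation}\label{eqn:theta}
\xi-\xi(b_*)=\theta u
\end{equation}
for a real number $\theta$. By strict convexity, $2\delta\theta=(\xi-\xi(b_*))\cdot(z-(k-1)b_*)>0$. So $\theta>0$.

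\medskip
\noindent\emph{Step 3.} We show that $\nabla g_\sigma$ takes the value $\xi$ in a fixed ball. Put $y_i=y_\sigma(b_i)$ and $\xi_i=\nabla g_\sigma(y_i)$. By \eqref{eqn:approx} there is $\eta>0$ such that, for all small $\sigma$,
\[
\max_i\,(\xi_i-\xi)\cdot w\ge\eta|w|,\qquad w\in E.
\]
The convex function $g_\sigma$ lies above its tangent planes at the points $y_i$. Hence $g_\sigma(w)-\xi\cdot w\to\infty$ as $|w|\to\infty$. At a minimizer $y$ of this function we have $\nabla g_\sigma(y)=\xi$. By the monotonicity of $\nabla g_\sigma$,
\[
\eta|y|\le\max_i\,(\xi_i-\xi)\cdot y\le\max_i\,(\xi_i-\xi)\cdot y_i,
\]
and the right side is bounded as $\sigma\to0$. Let $x=S_\sigma(y)$. By Corollary \ref{cor:expanding}(i) we have $x=y-z$, so $x$ is bounded too.

\medskip
\noindent\emph{Step 4.} Apply Corollary \ref{cor:expanding}(ii) to $y$ and $y_\sigma(b_*)$. By \eqref{eqn:approx}, \eqref{eqn:theta} and the boundedness of $x$,
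\[
\theta x_u=(\xi-\xi(b_*))\cdot(x-b_*)\ge-o(1).
\]
Thus $x_u\ge-\delta/2$ for small $\sigma$, and $y_u^2-x_u^2=4\delta(x_u+\delta)\ge2\delta^2$. Consequently,
\[
\log\frac{\rho_0^\sigma(x)}{\rho_1^\sigma(y)}=\frac{y_u^2-x_u^2}{2\sigma^2}+\frac{|\Pi y|^2}{2k^2}-\frac{|\Pi x|^2}{2}+(d-1)\log k\ge\frac{\delta^2}{\sigma^2}-O(1).
\]
This proves \eqref{eqn:ratio} with $c=\delta^2/2$.
\end{proof}

\subsection{Consequence for the $L$-divergence}

We return to the Dirichlet transport. On the whole simplex the upper bound in \eqref{eqn:PW} fails even for the identity map, whose $L$-divergence is the unbounded function \eqref{eqn:cost}. So we ask for \eqref{eqn:PW} only on a compact set.

\begin{cor}\label{cor:PW}
Let $n\ge3$ and $k>1$. Let $\Ldiv_\sigma$ be the $L$-divergence in \eqref{eqn:PW} for the logistic normal pair \eqref{eqn:family}. There are a compact set $\mathcal B\subset\Delta_n$ and constants $\alpha',c'>0$ such that the following hold for all small $\sigma$.
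\begin{itemize}
\item[(i)] $\Ldiv_\sigma[q':q]\le\alpha'\|q'-q\|^2$ for all $q,q'\in\mathcal B$.
\item[(ii)] If $\Ldiv_\sigma[q':q]\ge\alpha\|q'-q\|^2$ for all $q,q'\in\mathcal B$, then $\alpha\le e^{-c'/\sigma^2}$.
\end{itemize}
\end{cor}

\begin{proof}
Let $\mathcal B$ correspond to the ball $\{|y|\le\varrho+1\}$. On this set $\|q'-q\|$ and $|y'-y|$ are comparable. The function $g$ in \eqref{eqn:phi} is the convex function of Corollary \ref{cor:expanding}. With $w=y'-y$, convexity and Hoeffding's lemma give
\[
\Ldiv_\sigma[q':q]\le\log\Big(\sum_i\pi_ie^{w_i}\Big)-\pi\cdot w\le\frac18\Big(\max_iw_i-\min_iw_i\Big)^2.
\]
This proves (i).

For (ii), suppose that $\Ldiv_\sigma[q':q]\ge a|y'-y|^2$ on $\mathcal B$, where $a>0$. Put $x=S(y)$ and $x'=S(y')$. By \eqref{eqn:L} and the bound $0\le\nabla^2h\le I$,
\begin{align*}
\Ldiv_\sigma[q':q]+\Ldiv_\sigma[q:q']&=h(y'-x)-h(y-x)+h(y-x')-h(y'-x')\\
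&\le|x-x'|\,|y-y'|.
\end{align*}
Hence $|S(y)-S(y')|\ge2a|y-y'|$ on $\mathcal B$. For a closed ball $B\subset\mathcal B$ it follows that $|S(B)|\ge(2a)^d|B|$. Also $P_0^\sigma(S(B))=P_1^\sigma(B)$ by Corollary \ref{cor:expanding}(iii). Shrinking $B$ to the point $y$ in \eqref{eqn:ratio}, we obtain $(2a)^d\le e^{-c/\sigma^2}$.
\end{proof}

\begin{rmk}[Discussion]
The proof of (i) uses only the convexity of $g$. So this half of \eqref{eqn:PW} does follow, on compact sets, from a condition on the marginals, namely $(H_1)$ for $(P_1,P_0)$. It is the other half that is lost. By comparison, the Brenier maps of the pairs \eqref{eqn:family} are affine, with eigenvalues $1$ and $k$ for every $\sigma$. Corollary \ref{cor:PW} concerns the hypothesis of the particle approximation in \cite{PW20} and the noise level prescribed there. It does not say that the particle system fails to converge, and it does not exclude sufficient conditions of another kind.
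\end{rmk}

\section{The constant in the semiconvexity of entropy}\label{sec:entropy}

Let $T$ be the Dirichlet transport map from $P_0$ to $P_1$, with portfolio $\pi=\pi(T(x)-x)$. The displacement interpolation of \cite{PW16,PW20} is $P_t=(T_t)_\#P_0$, where $T_t$ is the optimal map with portfolio $\pi^t=(1-t)\ebar+t\pi$. Its cost is
\[
\cost(P_0,P_t)=\int H(\ebar\mid\pi^t)\,dP_0,\qquad H(\ebar\mid\pi)=-\frac1n\sum_{i=1}^n\log(n\pi_i).
\]
In \cite[Section 4]{PW20} it is shown that $\Ent_{\mu_0}(P_t)+n\cost(P_0,P_t)$ is convex in $t$, provided that the generating function is $C^2$ and its $L$-divergence has a positive definite Hessian (Assumption 2 there). Logistic normal laws also show that this is sharp.

\begin{thm}\label{thm:entropy}
Let $n\ge2$ and $\kappa<n$. There are logistic normal laws $P_0,P_1$, satisfying that assumption, such that $t\mapsto\Ent_{\mu_0}(P_t)+\kappa\cost(P_0,P_t)$ is not convex on $[0,1]$.
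\end{thm}

\begin{proof}
Take $P_0=N(0,\sigma^2I)$ and $P_1=N(m,k^2\sigma^2I)$ with $k>1$. By Lemma \ref{lem:dilation} we have $T(x)=m+kx$, so $\pi=\pi(m+(k-1)x)$. This map is generated by the smooth function $\frac1{1-k}\log\sum_ie^{m_i}r_i^{1-k}$ of $r\in\Delta_n$, where $r_i\propto1/p_i$. In log-ratio coordinates its $L$-divergence has Hessian $kF_\pi>0$. So the assumption holds, and each $T_t$ is a diffeomorphism onto its image \cite[Section 4.2]{PW20}.

Differentiating $\nabla h(T_t(x)-x)=t\nabla h(m+(k-1)x)$ gives
\[
F_{\pi^t}DT_t=F_{\pi^t}+t(k-1)F_\pi.
\]
We have $\Ent_{\mu_0}(P_t)=\Ent_{\mu_0}(P_0)-\int\log\det DT_t\,dP_0$, and $\log\det F_\pi+nH(\ebar\mid\pi)$ is a constant. Hence, up to a term independent of $t$, the function in the statement equals
\[
-\int\Big[\log\det\Big(\frac{F_{\pi^t}}{k-1}+tF_\pi\Big)+(n-\kappa)H(\ebar\mid\pi^t)\Big]dP_0.
\]
The integrand is continuous and $O(1+|x|)$.

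Suppose that this function is convex for all $\sigma$, $k$ and $m$. Let $\sigma\to0$ and then $k\to\infty$. We find that
\[
t\mapsto-(n-1)\log t-(n-\kappa)H\big(\ebar\mid(1-t)\ebar+t\pi\big)
\]
is convex on $(0,1]$ for every $\pi=\pi(m)\in\Delta_n$. Its second derivative at $t=1$ is
\[
n-1-\frac{n-\kappa}{n}\sum_{i=1}^n\Big(1-\frac1{n\pi_i}\Big)^2.
\]
This is negative when $\pi_1$ is small, which is a contradiction.
\end{proof}

\section*{Appendix}

\begin{proof}[Proof of Proposition \ref{prop:prox}]
As in \cite{FGP20}, we solve a Schr\"odinger system within a class of convex functions, using H\"older's inequality for one equation and Pr\'ekopa's theorem for the other. Pr\'ekopa's theorem \cite{P73} states that marginals of log-concave functions are log-concave.

\medskip
\noindent\emph{Step 1.} We truncate the cost. For a fixed integer $j\ge1$ put
\[
h_j(z)=\max_{|w|\le j}\{h(w)+\nabla h(w)\cdot(z-w)\},\qquad\ell(z)=\max_{|w|\le j}\nabla h(w)\cdot z.
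\]
Both functions are convex and Lipschitz, and $h_j=h$ on $\{|z|\le j\}$. Moreover $h_j(z+w)\le h_j(z)+\ell(w)$, and $\ell-h_j\le C_j$ for a constant $C_j$. Let $\mathcal K$ be the set of convex functions $f$ with $f(0)=0$ and
\begin{equation}\label{eqn:lip}
f(x)-f(x')\le\ell(x'-x),\qquad x,x'\in E.
\end{equation}
It contains $h_j(-x)-h_j(0)$. It is convex, and it is compact for locally uniform convergence.

Fix $\lambda>0$. For $f\in\mathcal K$ define
\begin{align*}
G(y)&=\frac1\lambda\log\int e^{\lambda[f(x)-h_j(y-x)]}\,dP_0(x),\\
\tilde f(x)&=-\frac1\lambda\log\int e^{\lambda[-G(y)-h_j(y-x)]}\,dP_1(y).
\end{align*}
The first bracket is at most $f(y)+C_j$. So $G$ is finite, and it inherits \eqref{eqn:lip} from $h_j$. The second bracket is then at most $-G(x)+C_j$. So $\tilde f$ is finite, and it satisfies \eqref{eqn:lip} as well.

Let $Q$ be the quadratic form in $(H_1)$. The substitution $x=y-z$ gives
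\[
e^{\lambda G(y)+Q(y)}=\int\exp\Big\{(\lambda f+Q-V)(y-z)+\big[Q(y)-Q(y-z)\big]-\lambda h_j(z)\Big\}\,dz.
\]
For fixed $z$ the exponent is convex in $y$, since the term in square brackets is affine in $y$. By H\"older's inequality $\lambda G+Q$ is convex, and therefore so is $\lambda G+W$. Thus $\lambda G(y)+W(y)+\lambda h_j(y-x)$ is jointly convex in $(x,y)$. By Pr\'ekopa's theorem $\tilde f$ is convex.

So $f\mapsto\tilde f-\tilde f(0)$ maps $\mathcal K$ into itself. It is continuous by bounded convergence and \eqref{eqn:lip}. By the Schauder--Tychonoff theorem it has a fixed point $f^\lambda$. Let $G^\lambda$ be the associated function $G$, and put
\[
dR^\lambda=e^{\lambda[f^\lambda(x)-G^\lambda(y)-h_j(y-x)]}\,dP_0(x)\,dP_1(y).
\]
The second marginal of $R^\lambda$ is $P_1$, and the first is a constant multiple of $P_0$. Hence $R^\lambda$ is a coupling of $P_0$ and $P_1$.

\medskip
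\noindent\emph{Step 2.} Let $\lambda\to\infty$. We have $G^\lambda(0)\le C_j$. By Jensen's inequality $G^\lambda(0)$ is also bounded below, because $P_0$ has a finite first moment. Along a subsequence, $f^\lambda\to f_j$ and $G^\lambda\to G_j$ locally uniformly, and $R^\lambda$ converges weakly to a coupling $R_j$. The function $G_j$ is convex, being the limit of $G^\lambda+Q/\lambda$.

Put $\Psi(x,y)=G_j(y)+h_j(y-x)-f_j(x)$. If $\Psi$ were negative at a point of $E\times\supp P_1$, the mass of $R^\lambda$ near that point would tend to infinity. Near a point where $\Psi>0$ the mass tends to zero. Hence $\Psi\ge0$ on $E\times\supp P_1$, and $\Psi=0$ on $\supp R_j$. The set $\supp P_1$ is convex. So for $(x,y)\in\supp R_j$ with $|y-x|<j$, the first order condition at the minimizer $y$ gives
\[
G_j(y')-G_j(y)+\nabla h(y-x)\cdot(y'-y)\ge0,\qquad y'\in\supp P_1.
\]
Summing over a finite cycle of such points $(x_i,y_i)$, we obtain
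\begin{equation}\label{eqn:cycle}
\sum_i\nabla h(y_i-x_i)\cdot(y_{i+1}-y_i)\ge0.
\end{equation}

\medskip
\noindent\emph{Step 3.} Let $R$ be the weak limit of a subsequence of $(R_j)$. Each point of $\supp R$ is a limit of points of $\supp R_j$. So \eqref{eqn:cycle} holds for all cycles in $\supp R$. By Rockafellar's theorem on cyclically monotone sets \cite[Theorem 24.8]{R70}, there is a closed proper convex function $G$ with $-\nabla h(y-x)\in\partial G(y)$ on $\supp R$. Equivalently, for $(x,y)\in\supp R$ the point $y$ is the unique minimizer of the strictly convex function $\Phi_x=G+h(\cdot-x)$.

A closed proper convex function has a nonempty bounded set of minimizers if and only if it has no direction of recession \cite[Theorem 27.1]{R70}. The recession function of $\Phi_x$ does not depend on $x$ \cite[Theorem 9.3]{R70}. Hence $\Phi_x$ has a unique minimizer $T(x)$ for every $x\in E$, and $-\nabla h(T(x)-x)\in\partial G(T(x))$.

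The map $T$ is continuous. Indeed, on any sphere centered at $T(x)$ the infimum of $\Phi_x$ exceeds $\Phi_x(T(x))$, by lower semicontinuity. The same then holds for $\Phi_{x'}$ on that sphere when $x'$ is near $x$. By convexity $T(x')$ lies inside the sphere. Since $P_0$ has full support, $\supp R$ is the whole graph of $T$.

The function $f(x)=\min\Phi_x$ is convex, because $G(y)+h(y-x)$ is jointly convex. At $x$ it is touched from above by the $C^1$ function $G(T(x))+h(T(x)-\cdot)$. So $f$ is $C^1$ and \eqref{eqn:prox} holds.

Finally, $f$ lies above an affine function and below $C(1+|x|^\beta)$, so $f\in L^1(P_0)$. Since $G(y)=f(x)-h(y-x)$ on $\supp R$, also $G\in L^1(P_1)$. Every coupling therefore has cost at least $\int f\,dP_0-\int G\,dP_1$, with equality exactly when it is concentrated on the graph of $T$. So $R$ is the unique optimal coupling.
\end{proof}

\end{document}
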